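# The Entropy Law: Self-Normalized Boundaries for Every Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking and bandit algorithms use self-normalized boundaries to decide when an estimate can be trusted. For scalar sums the method of mixtures gives a boundary of order $\log\log t$, while the standard boundary for adaptively sampled vectors has order $\log t$. We determine the correct order for every bounded action set in fixed dimension. It is $\log N(t^{-1/2})+\log\log t$, where $N(\varepsilon)$ is the number of lines through the origin needed to cover the set within distance $\varepsilon$. Thus the law of the iterated logarithm survives adaptive sampling if and only if $N$ is polylogarithmic. We also show that other estimators can improve this order at most to its square root, up to iterated logarithms. This improvement occurs on some sets, and is impossible when $N$ grows polynomially.

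## 1. Introduction

An online ranking algorithm chooses what to display from past clicks, and then draws conclusions from the data it has chosen. Lattimore et al. [2] proposed TopRank, which orders two items once their click difference crosses a self-normalized boundary. De la Peña and Zou [1] used the mixture of Robbins and Siegmund [3] to replace the logarithm in that boundary by an iterated logarithm.

Their statistic is scalar. When items have features, as in Li et al. [4], clicks are pooled and the statistic becomes a vector. The known general boundary then has order $\log t$ [5, 6, 7]. We ask when the refinement of [1] is still possible.

Earlier work treats the two extremes. Iterated logarithms are available if the design matrix stays well conditioned [6, 8]. For finitely many actions, Kaufmann and Koolen [9] pay one iterated logarithm per action, and Lattimore and Szepesvári [10] state a bound of order $d\log\log t$ in dimension $d$. In the other direction, Lattimore [11] proved in continuous time that the logarithm cannot be removed in general. Chen et al. [12] showed that without regularization the statistic can grow linearly when the covariates are unrestricted. These results do not determine the rate for a given infinite action set.

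We determine that rate, up to constants depending only on the dimension. The main step is a converse to the method of mixtures: on any action set, sampling at a running weighted median turns metric entropy into deviation. We then study how much can be gained by abandoning least squares.

## 2. Self-Normalized Boundaries

### 2.1. Model

Let $d\ge2$. The action set $\mathcal X$ is any subset of the unit ball of $\mathbb R^d$, scaled so that some action has norm at least $1/2$. An *experiment* consists of a filtration, predictable actions $x_t\in\mathcal X$, and adapted noise $\eta_t$ with $E_{t-1}e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all real $\lambda$. Put

$$S_t=\sum_{s\le t}\eta_sx_s,\qquad V_t=\sum_{s\le t}x_sx_s^\top,\qquad W_t=I+V_t,\qquad Q_t=S_t^\top W_t^{-1}S_t.$$

For $\lambda\in\mathbb R^d$ let $\Lambda_t(\lambda)=\langle\lambda,S_t\rangle-\frac12\lambda^\top V_t\lambda$. Then $e^{\Lambda_t(\lambda)}$ is a supermartingale, and

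$$Q_t=\max_\lambda\{2\Lambda_t(\lambda)-|\lambda|^2\}.\tag{1}$$

Suppose the responses are $y_t=\langle x_t,\theta\rangle+\eta_t$ with $|\theta|\le1$. The regularized least squares estimator $\hat\theta_t=W_t^{-1}\sum_{s\le t} y_sx_s$ satisfies

$$\left|\,\|\hat\theta_t-\theta\|_{W_t}-\sqrt{Q_t}\,\right|\le1,\tag{2}$$

where $\|v\|_W^2=v^\top Wv$. A boundary for $Q_t$ is therefore a squared confidence radius.

Let $N(\varepsilon)$ be the least number of lines through the origin such that every action is within distance $\varepsilon$ of one of them. Define

$$H(t)=\log N(t^{-1/2}),\qquad \Gamma(t)=H(t)+\log\log t.$$

The function $H$ is nondecreasing, and a net of the ball gives $H(t)\le d\log(3\sqrt t)$. Throughout, $n\ge16$, and $c,C$ denote positive constants depending only on $d$ unless stated otherwise.

### 2.2. Boundary Analysis

**Theorem 1.** *For every action set the following hold.*

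*(a) With the supremum taken over all experiments,*

$$c\,\Gamma(n)\le\sup E\max_{t\le n}Q_t\le C\,\Gamma(n).$$

*(b) In every experiment, $\limsup Q_t/\Gamma(t)\le C$ almost surely. In some experiment whose noise consists of independent fair signs, $\limsup Q_t/\Gamma(t)\ge c$ almost surely.*

*(c) The bound $Q_t=O(\log\log t)$ holds almost surely in every experiment if and only if $N(\varepsilon)\le(\log\frac1\varepsilon)^p$ for some $p$ and all small $\varepsilon$.*

For example, let $\mathcal X=\{(1,a)/2:a\in D\}$ with $D\subset[0,1]$. Then $N$ is comparable to the covering number of $D$, and we obtain these rates.

| $D$ | Worst-case order of $Q_t$ |
|---|---|
| finite, or $\{2^{-k}\}$ | $\log\log t$ |
| $\{\exp(-(\log k)^{1/\alpha})\}$, $0<\alpha<1$ | $(\log t)^\alpha$ |
| $\{1/k\}$, the middle-thirds Cantor set, or $[0,1]$ | $\log t$ |

Next consider arbitrary estimators. Let $\rho_n$ be the infimum of those $r$ for which some function $\tilde\theta$ of $(x_t,y_t)_{t\le n}$ satisfies

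$$\Pr\left(\|\tilde\theta-\theta\|_{W_n}^2\le r\right)\ge2/3$$

for every $|\theta|\le1$ and every experiment. As in (2), the estimator sees the data but is not told the sampling rule.

**Theorem 2.** *For every action set,*

$$c\sqrt{H(n)/\log\log n}-C\ \le\ \rho_n\ \le\ C\,\Gamma(n).\tag{3}$$

*Furthermore, for each $\alpha>0$ there are $c'>0$ and $n_0$, depending only on $d$ and $\alpha$, such that $n\ge n_0$ and $H(n)\ge\alpha\log n$ imply $\rho_n\ge c'\log n$.*

In particular, some estimator has radius polynomial in $\log\log n$ if and only if least squares does. The square root in (3) cannot be improved.

**Theorem 3.** *There is a compact action set in $\mathbb R^2$ with $H(n)\asymp(\log n)^{1/2}$ and $\rho_n=O((\log n)^{1/4}\log\log n)$.*

Section 3 proves the upper bounds in Theorems 1 and 2. Section 4 proves the rest.

## 3. Method of Mixtures

We use the Gaussian mixture of [6, 7], obtained by integrating $e^{\Lambda_t(\lambda)}$ against $\mathcal N(0,U^{-1})$.

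**Lemma 1 ([6, 7]).** *For each fixed positive definite $U$, the process*

$$M_t(U)=\sqrt{\frac{\det U}{\det(U+V_t)}}\ \exp\left(\tfrac12S_t^\top(U+V_t)^{-1}S_t\right)$$

*is a nonnegative supermartingale with $M_0(U)=1$.*

We will mix again over matrices $U$ built from at most $d-1$ covering lines. The next lemma shows that these suffice.

**Lemma 2.** *Let $G_J=\sum_{i\in J}w_iq_iq_i^\top$, where $w_i\ge0$, $q_i\in\mathbb R^d$ and $J\subset[m]$. Let $G=G_{[m]}$, and let $w_0$ be the least eigenvalue of $I+G$. Then*

$$\sum_{|J|\le d-1}\det(w_0I+G_J)\ge\det(I+G).$$

*Proof.* Write $P_k$ for the $k$th elementary symmetric function of the eigenvalues of a matrix. The Cauchy–Binet formula gives $P_k(G)=\sum_{|J|=k}P_k(G_J)$. Also $\det(w_0I+G_J)\ge w_0^{d-|J|}P_{|J|}(G_J)$. If $v_1\ge\dots\ge v_d$ are the eigenvalues of $G$, the sum in the lemma is therefore at least

$$\sum_{k=0}^{d-1}w_0^{d-k}P_k(G)\ge w_0\prod_{i<d}(w_0+v_i).$$

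Since $w_0=1+v_d\ge1$, this is at least $\det(I+G)$. ∎

**Theorem 1′.** *Fix $\gamma,\delta\in(0,1]$ and let $\ell_t=3+\log_2(t+1)$. In every experiment, with probability at least $1-\delta$, all $t\ge1$ satisfy*

$$Q_t\le\beta_t:=(1+\gamma)\left[2(d-1)H(t)+4(d+1)\log\ell_t+d\log\frac{2000}{\gamma}+2\log\frac1\delta\right].\tag{4}$$

*Proof.* For each $j\ge0$, fix $2^j$ unit vectors $q_i$ whose lines cover $\mathcal X$ with the least possible radius. They exist by compactness. Let $\mathcal D=\{0,1,2,4,\dots\}$, and give its $k$th element probability $1/(k(k+1))$.

Draw $j$ with probability $1/((j+1)(j+2))$. Draw $J$ uniformly among the subsets of $[2^j]$ of size at most $d-1$. Draw $b_0$ and $(b_i)_{i\in J}$ independently from $\mathcal D$, and put

$$U=b_0I+\sum_{i\in J}b_iq_iq_i^\top.$$

Let $\bar M_t$ be the average of $M_t(\gamma U/6)$, omitting terms with $b_0=0$. By Ville's maximal inequality, $\sup_t\bar M_t\le1/\delta$ with probability at least $1-\delta$. It remains to bound $\bar M_t$ from below.

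Fix $t$, let $N=N(t^{-1/2})$, and take $j$ with $N\le2^j<2N$. Project each $x_s$ onto the nearest of the $2^j$ lines. The projected vectors have Gram matrix $G=\sum_iw_iq_iq_i^\top$ with $0\le w_i\le t$. The squared projection errors sum to at most one, so

$$W_t\preceq3(I+G),\qquad I+G\preceq3W_t.$$

Take $w_0$ as in Lemma 2. Obtain $U_J$ from $w_0I+G_J$ by rounding every coefficient down to an element of $\mathcal D$. Then

$$U_J\preceq6W_t,\qquad w_0I+G_J\preceq2U_J+\sum_{i\in J}q_iq_i^\top.$$

Adding $q_iq_i^\top$ to a matrix $\succeq2I$ multiplies its determinant by at most $3/2$. Hence $\det(w_0I+G_J)\le3^d\det U_J$, and Lemma 2 gives $\sum_J\det U_J\ge9^{-d}\det W_t$.

We also have $\gamma U_J/6+V_t\preceq(1+\gamma)W_t$. A sum of square roots is at least the square root of the sum, so

$$\sum_JM_t(\gamma U_J/6)\ge(\gamma/108)^{d/2}\exp\frac{Q_t}{2(1+\gamma)}.$$

Each of these terms has weight at least $(d\ell_t)^{-2}(2N)^{-(d-1)}\ell_t^{-2d}$ in $\bar M_t$, because $j+2\le d\ell_t$ and all coefficients are at most $t+1$. Taking logarithms and using $d^4\,432^d\le2000^d$ gives (4). ∎

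Integrating over $\delta$ gives the upper bound in Theorem 1(a), and letting $\delta\downarrow0$ gives the one in (b). Together with (2), it also gives the upper bound in (3).

Inequality (4) yields a closed-form version of the TopRank criterion for items with features $z_i$ in the unit ball. Consider a position-based model with known examination probabilities $\chi_k$. Displaying item $i$ at position $k$ is the action $\chi_kz_i$, and this scaling does not increase $N$. Declare $i$ more attractive than $j$ when

$$\langle z_i-z_j,\hat\theta_t\rangle>(1+\sqrt{\beta_t})\,\|z_i-z_j\|_{W_t^{-1}}.$$

By (2), with probability at least $1-\delta$ no declaration is ever wrong, even if the catalog is infinite.

## 4. Limits of Refinement

Both lower bounds start by extracting a one-dimensional family of actions.

**Lemma 3.** *Let $K\ge1$. There are coordinates $i\ne j$, a number $s\in(0,1]$, a nonempty finite set $A\subset[-1,1]$, and actions $x^a\in\mathcal X$ for $a\in A$, with the following properties. The $i$th and $j$th coordinates of $x^a$ are $c_a$ and $ac_a$, where $s\le|c_a|\le\min(2s,1)$. Distinct $a,a'\in A$ satisfy $s|a-a'|\ge K/\sqrt n$. Finally,*

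$$\log|A|\ge\frac{H(n)}{d-1}-\log K-C\log\log n.\tag{5}$$

*Proof.* Let $\varepsilon=n^{-1/2}$. Actions of norm at most $\varepsilon$ are covered by any line. Classify the others by the index $i$ of a coordinate of largest absolute value, and by the power of two $s$ with $s\le|x(i)|<2s$. There are at most $C\log n$ classes.

Within a class, divide the slope vectors $(x(j)/x(i))_{j\ne i}$ into grid cubes of side $\varepsilon/(2s\sqrt d)$. One line covers all actions of a cube within $\varepsilon$. Hence some class occupies at least $N(\varepsilon)/(C\log n)$ cubes. For some $j$, its slopes $x(j)/x(i)$ then occupy at least $(N(\varepsilon)/(C\log n))^{1/(d-1)}$ grid intervals. Starting from the first occupied interval, keep one action from every $(\lceil2\sqrt dK\rceil+1)$th occupied interval. ∎

### 4.1. Least squares

We keep one exponential weight for each slope and always sample at the weighted median. The rule is borrowed from Horstein's feedback code [13]. Here it is applied to pure noise, with likelihood ratios raised to a power slightly above two. This makes the logarithm of their sum drift upward while the weights concentrate.

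**Theorem 1″.** *Fix $\gamma\in(0,1/2]$ and $n$. There is an experiment with independent fair signs as noise and the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$, some $|\lambda|\le1$ satisfies*

$$2\Lambda_t(\lambda)\ge\frac{1-\gamma}{d-1}H(n)-C_\gamma\left(\log\log n+\log\frac1\delta\right)\quad\text{for all }t\ge n/2.\tag{6}$$

*Here $C_\gamma$ depends only on $d$ and $\gamma$. By (1), the right side is also a lower bound for $Q_t+1$.*

*Proof.* Let $\kappa=c_0\gamma$, where $c_0$ is a small absolute constant. Apply Lemma 3 with $K^2=96(1+H(n))/(\gamma\kappa^2)$, so that $\log K\le C_\gamma\log\log n$.

When the action at time $t$ is $x^{a_t}$, define for $u\in A$

$$g_t(u)=\kappa c_{a_t}(u-a_t),\qquad Y_t(u)=\sum_{r\le t}\left(g_r(u)\eta_r-\tfrac{1-\gamma}4g_r(u)^2\right).$$

The vector $\lambda_u=\frac{1-\gamma}2\kappa(ue_i-e_j)$ has norm at most one, and $2\Lambda_t(\lambda_u)=(1-\gamma)Y_t(u)$. Put

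$$\Psi_t=\sum_ue^{Y_t(u)},\qquad p_t(u)=e^{Y_t(u)}/\Psi_t.$$

Choose $a_t$ to be a median of $p_{t-1}$ until the first time $\tau$ at which $\max_up_\tau(u)\ge1/2$ or $\tau=\lfloor n/2\rfloor$. Afterwards repeat the action $x^{u_*}$, where $u_*$ maximizes $Y_\tau$. This freezes $Y_t(u_*)$, so it suffices to bound $Y_\tau(u_*)$.

For $t\le\tau$, let $\mu_t$ and $\sigma_t^2$ be the means of $g_t$ and $g_t^2$ under $p_{t-1}$. Each of the sets $\{g_t>0\}$ and $\{g_t<0\}$ has mass at most $1/2$. Applying Cauchy–Schwarz to the positive and negative parts of $g_t$ gives

$$\mu_t^2\le\sigma_t^2/2.\tag{7}$$

Since $|g_t|\le2\kappa$ and $\eta_t^2=1$, Taylor expansion gives

$$\Psi_t/\Psi_{t-1}=1+\mu_t\eta_t+\tfrac{1+\gamma}4\sigma_t^2+O(\kappa\sigma_t^2),$$

with an absolute implied constant. By (7), if $c_0$ is small enough,

$$\log\frac{\Psi_t}{\Psi_{t-1}}=\mu_t\eta_t+\tfrac{1+\gamma}4\sigma_t^2-\tfrac12\mu_t^2+O(\kappa\sigma_t^2)\ge\mu_t\eta_t+\tfrac\gamma8\sigma_t^2.$$

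Apply Ville's inequality to $\exp(-\frac\gamma4\sum\mu_t\eta_t-\frac{\gamma^2}{32}\sum\mu_t^2)$ and use (7) again. With probability at least $1-\delta$,

$$\log\Psi_\tau\ge\log|A|+\frac\gamma{16}\sum_{t\le\tau}\sigma_t^2-\frac4\gamma\log\frac1\delta.\tag{8}$$

If $p_\tau(u_*)\ge1/2$, then $Y_\tau(u_*)\ge\log(\Psi_\tau/2)$, and (6) follows from (8) and (5).

Otherwise $\tau\ge n/3$, and at every step at least half of the mass lay away from $a_t$. The separation of $A$ then gives $\sigma_t^2\ge\kappa^2K^2/(2n)$. By (8) and the choice of $K$,

$$Y_\tau(u_*)\ge\log(\Psi_\tau/|A|)\ge H(n)-\tfrac4\gamma\log\tfrac1\delta,$$

which again gives (6). ∎

*Proof of Theorem 1.* Only the lower bounds and (c) remain. Repeating one action of norm at least $1/2$ gives $Q_t\ge(\eta_1+\dots+\eta_t)^2/(5t)$. For fair signs, the Darling–Erdős theorem [14] implies

$$\frac1{\log\log n}\max_{t\le n}\frac{(\eta_1+\dots+\eta_t)^2}t\to2\quad\text{in probability}.$$

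So the supremum in (a) is at least $c\log\log n$. By Theorem 1″ it is also at least $cH(n)-C\log\log n$. A convex combination of these two bounds proves (a).

For (b), take any integers $n_k\ge16$ with $\log\log n_k\ge n_{k-1}$. In rounds $n_{k-1}+1,\dots,n_k$, run a fresh copy of the experiment of Theorem 1″ with $n=n_k$ and $\gamma=1/2$. This block has at least $n_k/2$ rounds. Earlier rounds change $2\Lambda(\lambda)$ by at most $3n_{k-1}$ for every $|\lambda|\le1$. Taking $\delta=1/\log n_k$, the Borel–Cantelli lemma shows that almost surely, for all large $k$,

$$Q_{n_k}\ge\frac{H(n_k)}{2(d-1)}-C_1\log\log n_k,\tag{9}$$

where $C_1$ depends only on $d$. If $H(n)\ge4(d-1)C_1\log\log n$ for infinitely many $n$, choose the $n_k$ among them, and (9) proves (b). Otherwise $\Gamma(t)\le C\log\log t$ eventually. Then (b) follows by repeating one action and applying the classical law of the iterated logarithm.

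The covering condition in (c) says that $H(t)=O(\log\log t)$. It is sufficient by (b). If it fails, choose $n_k$ with $H(n_k)/\log\log n_k\to\infty$ and apply (9). ∎

In the plane, (4) and (6) place the coefficient of $H$ between 1 and 2 whenever $H$ dominates $\log\log t$. The mixture boundary is then asymptotically within a factor of two of optimal.

### 4.2. Arbitrary estimators

We use Le Cam's two-point method on a tree of slopes. A *$(k,B)$-tree of depth* $0$ is a single point. A $(k,B)$-tree of depth $R\ge1$ is a set of diameter $D>0$ that is the union of $k$ such trees of depth $R-1$, called its children. The children must have diameters at most $D/4$ and mutual distances at least $D/B$. The following count is in the style of rank arguments for decision trees [15].

**Lemma 4.** *The set $A$ of Lemma 3 contains a $(2,10)$-tree of depth at least $c\log|A|/\log\log n$. For each integer $B\ge11$, it contains a $(3,B)$-tree of depth at least*

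$$\frac{\log|A|-h\log11}{\log B},\qquad h=\lceil\log_B(3\sqrt n)\rceil.$$

*Proof.* The set $\sqrt nA$ is 1-separated and has diameter less than $3\sqrt n$. Let $F(R,L)$ be the largest size of a 1-separated set of diameter less than $L$ that contains no tree of depth $R$. Then $F(0,L)=0$ and $F(R,1)\le1$.

Enclose such a set in a half-open interval of length $L$ and cut it into $B$ equal pieces. Call a piece rich if its part of the set contains a tree of depth $R-1$. Any $k$ rich pieces whose indices differ pairwise by at least 5 would produce a tree of depth $R$. So all rich pieces lie within $k-1$ runs of five consecutive pieces.

For $(k,B)=(2,10)$ this gives $F(R,L)\le F(R,L/2)+10F(R-1,L)$. By induction, $F(R+1,2^h)\le(10h+1)^R$ for every $h$.

For $k=3$ it gives $F(R,L)\le10F(R,L/B)+BF(R-1,L/B)$. By induction, $F(R+1,B^h)\le11^hB^R$.

Apply these bounds with $R$ equal to the greatest depth of a tree in $A$. ∎

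**Lemma 5.** *Take $K=20$ in Lemma 3, and let $R$ exceed a constant depending on $B$. If $A$ contains a $(2,10)$-tree of depth $R$, then $\rho_n\ge c\sqrt R$. If it contains a $(3,B)$-tree of depth $R$, then $\rho_n\ge cR/B^3$.*

*Proof.* Define the center of a tree recursively. A point is its own center. A binary tree takes the smaller of its children's centers, and a ternary tree takes their median.

*Two worlds.* Let $\iota=1/20$. In world $\omega\in\{0,1\}$ the noise is standard Gaussian and $\theta=be_i+\omega\iota e_j$, with $b$ random. The sampler knows $\theta$ and walks down the tree through $T_0\supset\dots\supset T_R$. Let $a_k$ be the center of $T_k$, and put

$$\sigma_k=\iota\operatorname{diam}T_k,\qquad v_k=b+\omega\iota a_k.$$

The action $x^{a_k}$ has mean response $c_{a_k}v_k$. The *transcript* consists of the observations, the trees $T_k$, and the numbers $Z_k$ defined below. We maintain the following invariant.

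> Given the transcript at the start of step $k$, the variable $v_k$ is Gaussian with variance at least $4\sigma_k^2$. Its mean and variance are the same functions of the transcript in both worlds.

Initially choose $b$ so that $v_0\sim\mathcal N(0,4\sigma_0^2)$. Since $\sigma_0\le0.1$, we have $|\theta|\le1$ with probability at least $0.99$.

At step $k<R$, play $x^{a_k}$ for $n_k=\lfloor1/(16s^2\sigma_k^2)\rfloor\ge1$ rounds. By the invariant, these observations have the same conditional law in both worlds. They add at most $1/(4\sigma_k^2)$ to the precision of $v_k$. Its conditional law thus becomes $\mathcal N(m,\tau^2)$ with $\tau^2\ge2\sigma_k^2$.

Using private randomness, the sampler now splits $v_k=m+G+G'$. Given the transcript, $G\sim\mathcal N(0,\sigma_k^2)$ and $G'\sim\mathcal N(0,\tau^2-\sigma_k^2)$ are independent. It selects the child $T_{k+1}$ using $G$ and fresh randomness, and records

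$$Z_k=G+\omega\xi,\qquad\text{where }\xi=\iota(a_{k+1}-a_k).$$

Then $v_{k+1}=m+Z_k+G'$. The variable $G'$ is independent of the new records and has variance at least $\sigma_k^2\ge4\sigma_{k+1}^2$, so the invariant persists.

Since $\sigma_k\ge4\sigma_{k+1}$ and $s\sigma_{R-1}\ge n^{-1/2}$, these steps use fewer than $n$ rounds. Fill the remaining rounds with $x^{a_R}$.

*Selecting a child in a ternary tree.* Here $\xi\in\{-\alpha',0,\alpha\}$, with $\alpha,\alpha'\ge\sigma_k/B$ and $\alpha+\alpha'\le\sigma_k$. Let $Z\sim\mathcal N(0,\sigma_k^2)$. Its law contains a uniform component of density $1/(5\sigma_k)$ on $[0,\alpha+\alpha')$. On that component, set $\xi=-\alpha'$ if $Z<\alpha$ and $\xi=\alpha$ otherwise. Off that component, set $\xi=0$.

The map $Z\mapsto Z-\xi$ rotates the uniform component, so $Z-\xi$ is also $\mathcal N(0,\sigma_k^2)$. In world $\omega$, draw $\xi$ from its conditional law given $Z-\omega\xi=G$. The pair $(Z_k,\xi)$ then has the law of $(Z,\xi)$ in both worlds. Hence the two transcripts have exactly the same law. Each step is a *move*, meaning $\xi\ne0$, with conditional probability at least $p=2/(5B)$.

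*Selecting a child in a binary tree.* Here $\xi\in\{0,\alpha\}$ with $\sigma_k/B\le\alpha\le\sigma_k$. In world 1, move with probability $p=1/(20\sqrt R)$, independently of $G$. In world 0, where $Z_k=G$, draw $\xi$ from its world-1 conditional law given $Z_k$.

The relative entropy of world 1 with respect to world 0 at this step equals that of $Z_k$. It is at most the chi-squared divergence, which is $p^2(e^{\alpha^2/\sigma_k^2}-1)\le2p^2$. By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $1/20$.

*Separating the parameters.* In world $\omega$ the parameter lies on the line $\mathcal L_\omega=\mathbb Re_i+\omega\iota e_j$. The squared $W_n$-distance between these lines is at least

$$\min_{z\in\mathbb R}\ \frac1{32}\sum_{k<R}\frac{(z+\iota a_k)^2}{\sigma_k^2}.$$

If step $k\le R-2$ is a move, the summands $k$ and $k+1$ total at least $1/(2B^2)$. The squared distance is therefore at least the number of such moves divided by $128B^2$.

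For large $R$, there are at least $p(R-1)/2$ such moves with probability at least $0.9$ in world 1. On that event, any estimate has squared distance at least $r=p(R-1)/(1024B^2)$ from one of the two lines. In one of the worlds, then,

$$\Pr\left(\|\tilde\theta-\theta\|_{W_n}^2\ge r,\ |\theta|\le1\right)\ge\frac{0.9-0.05}2-0.01>\frac13.$$

Conditionally on $\theta$, each world is an experiment in the sense of Section 2.1. So the estimator fails with probability above $1/3$ for some fixed $|\theta|\le1$ and some experiment. Thus $\rho_n\ge r$. ∎

*Proof of Theorem 2.* The binary cases of Lemmas 4 and 5, together with (5), give the lower bound in (3). Bounded depths are absorbed by the constant $C$.

If $H(n)\ge\alpha\log n$ and $n$ is large, then (5) gives $\log|A|\ge(\alpha/d)\log n$. Choose $B\ge11$ with $\log11/\log B\le\alpha/d$. Lemma 4 then supplies a $(3,B)$-tree of depth proportional to $\log n$, and Lemma 5 finishes the proof. ∎

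### 4.3. A set on which least squares is suboptimal

The exact coupling above needed three clusters at comparable distances. On a set without such triples, predictable weights remove much of the bias of least squares. Such weights are a known tool for adaptive data [16].

*Proof of Theorem 3.* Let $\Delta_k=2^{-10k^2}$. Take the actions $(1,a)/2$, where $a=\sum_{k\ge1}\Delta_k\epsilon_k(a)$ has digits $\epsilon_k(a)\in\{0,1\}$. Then $H(n)\asymp\sqrt{\log n}$. The fast decay of $\Delta_k$ gives $\sum_k\sum_{j>k}\Delta_j/\Delta_k\le2^{-29}$, and also

$$\tfrac12\sum z_k^2\le\Big(\sum z_k\Big)^2\le2\sum z_k^2\qquad\text{whenever }z_k\in\{0,\pm\Delta_k\}.\tag{10}$$

Let $n$ be large, and put $h=\lceil\sqrt{\log n}\rceil$ and $q=\lceil\sqrt h\rceil$. Write $x_t=(1,a_t)/2$. Inner products and norms of sequences are taken in $\mathbb R^n$. We impose two families of inequalities on the noise.

*First family.* For $J\subset[h]$ with $|J|=q$, put $a^J=\sum_{k\in J}\Delta_k\epsilon_k(a)$. The predictable vectors $(1,a_t^J)/2$ take at most $2^q$ values. Apply Theorem 1′ to each $J$ with $\delta=h^{-q}/6$. With probability at least $5/6$, every sequence $g_t=b+b'a_t^J$ with $|b|,|b'|\le2$ satisfies

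$$|\langle g,\eta\rangle|\le C\sqrt{q\log\log n}\,(\|g\|+1).\tag{11}$$

*Second family.* Let $m$ be a power of two in $[1/n,n]$. Define a sequence $w_k$ that equals $\Delta_k$ on the first $\lfloor m/\Delta_k^2\rfloor$ rounds with $\epsilon_k(a_t)=1$. It equals $-\Delta_k$ on the first $\lfloor m/\Delta_k^2\rfloor$ rounds with $\epsilon_k(a_t)=0$, and is zero elsewhere. The sum $w=\sum_kw_k$ is predictable.

We have $\|w_k\|^2=\Delta_k\|w_k\|_1\le\min(2m,n\Delta_k^2)$. By (10) and geometric summation, $\|w\|^2\le5hm$ and $\|w\|_1\le C\sqrt{mn}$. The sub-Gaussian tail bound and a union bound show that, with probability at least $5/6$, all these $m$ satisfy

$$|\langle w,\eta\rangle|\le C\sqrt{hm\log\log n}.\tag{12}$$

*The estimator.* Let $\tilde\theta$ be the point of least norm in the unit ball whose residuals, in place of $\eta$, satisfy (11) and (12). Set it to zero if there is none. With probability at least $2/3$ the true $\theta$ qualifies. On that event the sequence

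$$f_t=\langle x_t,\tilde\theta-\theta\rangle=b_0+b_1a_t,\qquad|b_0|,|b_1|\le1,$$

satisfies both families with doubled constants. Since $\|\tilde\theta-\theta\|_{W_n}^2\le\|f\|^2+4$, it suffices to prove $\|f\|^2\le Cq\log\log n$. We may assume $\|f\|\ge3$.

Let $u$ be a sampled slope at which $|f_t|$ is smallest, and let $f_*=b_0+b_1u$. Then $\sqrt n|f_*|\le\|f\|$. Write

$$f=f_*+b_1\sum_k\phi_k,\qquad\phi_{k,t}=\Delta_k(\epsilon_k(a_t)-\epsilon_k(u)).$$

Put $E_k=\|\phi_k\|^2$ and $E=\sum_kE_k$. By (10), $b_1^2E\le8\|f\|^2$. Let $J$ index the $q$ largest of $E_1,\dots,E_h$, and set $g=f_*+b_1\sum_{k\in J}\phi_k$. This sequence belongs to the first family.

If $\|f-g\|\le\|f\|/2$, then $\langle g,f\rangle\ge\|f\|^2/2$ and $\|g\|+1\le2\|f\|$. The claim follows from (11).

Otherwise, (10) gives

$$b_1^2\sum_{k\notin J}E_k\ge\|f\|^2/8\ge b_1^2E/64.$$

In particular $1<E\le n/2$, so we may choose $m\in[E/q,2E/q)$ in the second family. Every $k\notin J$ has $E_k\le m$: for $k\le h$ by the choice of $J$, and for $k>h$ because $E_k\le n\Delta_k^2\le1/n$. For these $k$, the sequence $w_k$ agrees with $\phi_k$ wherever $\phi_k\ne0$, so $\langle w_k,\phi_k\rangle=E_k$. For $k\in J$ this inner product is nonnegative.

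The cross term $|\langle w_k,\phi_j\rangle|$ is at most $E_j\Delta_k/\Delta_j$ when $j<k$, and at most $2m\Delta_j/\Delta_k$ when $j>k$. Hence

$$\Big\langle w,\sum_j\phi_j\Big\rangle\ge\frac E{64}-2^{-29}(E+2m)\ge\frac E{100}.$$

The constant $f_*$ contributes at most $|f_*|\,\|w\|_1\le C\|f\|\sqrt m\le C|b_1|E/\sqrt q$ to $\langle w,f\rangle$. For large $n$ we conclude that $|\langle w,f\rangle|\ge|b_1|E/200$. Now (12) yields

$$\|f\|^2\le8b_1^2E\le C(h/q)\log\log n\le Cq\log\log n.\qquad∎$$

## 5. Conclusion

In fixed dimension, the worst-case growth of a self-normalized martingale has the order of the metric entropy of the action set plus an iterated logarithm. The method of mixtures attains this order on every set. The iterated-logarithm boundary of [1] therefore extends to pooled vector statistics exactly when the covering numbers are polylogarithmic.

Three questions remain. Our coefficients of $H$ are $1/(d-1)$ and $2(d-1)$, so high dimensions call for a finer invariant. Theorems 2 and 3 identify both extremes for $\rho_n$, but not its order on every set between them. Finally, our lower bounds concern guarantees that hold under all sampling rules, and they leave open whether a particular ranking algorithm can use a smaller boundary.
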